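# Query Complexity of Smooth Optimization from Comparisons: An Interval Is Harder than a Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jamieson, Nowak and Recht showed that noisy comparisons and noisy evaluations minimize strongly convex functions at the same rate. Evaluations become more useful when the objective has $\beta>2$ derivatives. This paper determines whether comparisons keep up when only a lower bound on their reliability is known. On an interval they do not: additional smoothness is of no help, even if the objective is quadratic. On every convex body of dimension at least two they do, with no logarithmic loss and wherever the minimizer lies. The algorithm recovers the gradient, up to a bounded factor, from the shapes of a few level curves. For minimizers away from the boundary, a second algorithm also matches the optimal dimension dependence of evaluations.

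## 1 Introduction

A person tuning a device can often say which of two settings is better without being able to score either. Such answers become unreliable when the settings are nearly equally good, and one rarely knows exactly how. Jamieson, Nowak and Recht [1] modeled this by an oracle whose accuracy is only bounded from below. In the case corresponding to Gaussian noise, they proved that $T$ comparisons give error of order $T^{-1/2}$ up to logarithms, and that $T$ evaluations do no better. For objectives with $\beta>2$ derivatives, however, evaluations achieve $T^{-(\beta-1)/\beta}$ [2, 3], and for quadratics they achieve $1/T$ [4]. These rates come from linear combinations of function values, which comparisons do not supply. On which domains are the two oracles still equivalent?

We show that the equivalence fails on an interval. Comparisons cannot improve on $T^{-1/2}$ there, even for a parabola of known curvature. The difficulty is to decide whether the minimizer is at an endpoint or just inside it.

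One might expect corners in higher dimensions to cause the same difficulty. We prove that they do not. In two or more dimensions, level sets have a shape, and their shape at a distance from the minimizer reveals its location. The optimal errors in fixed dimension are as follows.

| Domain | Evaluations | Comparisons |
|---|---|---|
| Interval | $T^{-(\beta-1)/\beta}$ | $T^{-1/2}$ |
| Interval, minimizer away from the endpoints | $T^{-(\beta-1)/\beta}$ | $T^{-(\beta-1)/\beta}$ |
| Any convex body of dimension $n\ge2$ | $T^{-(\beta-1)/\beta}$ | $T^{-(\beta-1)/\beta}$ |

Adding a dummy variable does not rescue the interval, because comparisons of $f(x)+y^2$ cannot be simulated from comparisons of $f$.

## 2 Problem formulation and background

Let $\mathcal B\subset\mathbb R^n$ be compact and convex. We assume that it contains the Euclidean ball of radius $\rho$ about the origin and lies in the ball of radius $R$. Fix $0<\tau<L$, $G\ge2LR$ and $H>0$. For $2<\beta<\infty$ put
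$$k=\lceil\beta\rceil-1,\qquad \gamma=\frac{\beta}{\beta-1}\in(1,2).$$
The class $\mathcal F_\beta$ consists of the $C^k$ functions on $\mathcal B$ satisfying, in operator norm,
$$\|\nabla f\|\le G,\qquad \tau I\preceq\nabla^2f\preceq LI,\qquad \|D^jf\|\le H\quad(3\le j\le k),$$
$$\|D^kf(x)-D^kf(y)\|\le H\|x-y\|^{\beta-k}.$$
We write $\mathcal F_\infty$ for the quadratics satisfying these bounds, and in that case set $k=2$ and $\gamma=1$.

The minimizer of $f$ over $\mathcal B$ is $x^*$. Its gradient need not vanish. The subclass $\mathcal F_\beta^\circ$ consists of the functions for which $x^*$ is at distance at least $\rho/2$ from the boundary. This subclass covers unconstrained problems with a known bound on $\|x^*\|$.

All queries must lie in $\mathcal B$, and each query has fresh noise. The two oracles are those of [1].

**Function Evaluation Oracle.** A query $x$ returns $f(x)$ plus noise with mean zero and variance $\sigma^2$.

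**Function Comparison Oracle.** A query $(x,y)$ returns $C_f(x,y)\in\{-1,1\}$. Whenever $f(x)\ne f(y)$,
$$\mathbb P\big(C_f(x,y)=\operatorname{sign}\{f(y)-f(x)\}\big)\ge\tfrac12+\min\{\delta_0,\ \mu|f(y)-f(x)|^{\kappa-1}\}.\tag{1}$$
Here $0<\delta_0<1/2$, $\mu>0$ and $\kappa>1$. We abbreviate $p=\kappa-1$.

Comparing two Gaussian evaluations gives an oracle with $\kappa=2$. Indeed, its probability of being correct is concave in $|f(y)-f(x)|$, so (1) holds once $\sigma$ is small enough in terms of $\mu$ and $\delta_0$.

An *$\epsilon$-minimizer* is a point $x\in\mathcal B$ with $f(x)-f(x^*)\le\epsilon$. Let $T_C(\mathcal F,\epsilon)$ be the least number of comparisons with which some algorithm finds one with probability at least $3/4$, for every $f\in\mathcal F$ and every oracle satisfying (1). Define $T_E(\mathcal F,\epsilon)$ in the same way for evaluations.

Under (1), the algorithm of [1] uses $\widetilde O(\epsilon^{-2p})$ comparisons in fixed dimension. Saha, Koren and Mansour [5] obtain the same exponent for general transfer functions. The faster rates we know of assume that the response probability is a regular function of $f(y)-f(x)$. Cauwet and Teytaud [6] obtain error $O(1/T)$ on quadratics when the noise is Gaussian. Chen, Scheinberg and Xiong [7] allow an unknown smooth link and exploit a Lipschitz Hessian to estimate a multiple of the gradient. Both read the size of a difference from the frequency of a response. Condition (1) does not permit this, since the oracle may be more reliable than promised on any pair.

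Our algorithms use only the order of function values. In this respect they are closer to methods that use exact comparisons to estimate gradient directions [8, 9] or normalized Hessians [10]. Those methods may compare points with arbitrarily close values. Under (1), resolving a difference $\Delta$ costs order $\Delta^{-2p}$ queries, so the task is to extract as much as possible from a given resolution.

## 3 Main results

Constants $c,C>0$ may change from line to line. They depend on the class and oracle parameters, including $\rho$ and $R$, but not on $n$, $\epsilon$ or the failure probability $\delta\le1/2$. Throughout, $2<\beta\le\infty$ and $\epsilon\le c$. Algorithms know the parameters.

### 3.1 Query complexity of the function comparison oracle

**Theorem 1.**

*(a) If $n=1$, then $T_C(\mathcal F_\beta,\epsilon)\ge T_C(\mathcal F_\infty,\epsilon)\ge c\,\epsilon^{-2p}$.*

*(b) For every $n\ge1$, $T_C(\mathcal F^\circ_\beta,\epsilon)\ge c\,\epsilon^{-\gamma p}$. If $\kappa=2$, then $T_C(\mathcal F^\circ_\beta,\epsilon)\ge c\,n^2\epsilon^{-\gamma}$.*

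The main result is that both exponents are attained.

**Theorem 2.** *There is an algorithm that, for every $f\in\mathcal F_\beta$ and every oracle satisfying (1), finds an $\epsilon$-minimizer with probability at least $1-\delta$. Its number of comparisons is at most*
$$\begin{cases}C\,\epsilon^{-2p}\log(1/\delta)&\text{if }n=1,\\[2pt] C\,n\,(n/\epsilon)^{\gamma p}\log(n/\delta)&\text{if }n\ge2.\end{cases}$$

On a fixed domain the query complexity is therefore $\Theta(\epsilon^{-2p})$ if $n=1$ and $\Theta(\epsilon^{-\gamma p})$ otherwise. The next theorem shows that the endpoints alone cause the exception.

**Theorem 3.** *For every $n\ge1$ and all $\epsilon$ below a threshold depending on $n$,*
$$T_C(\mathcal F_\beta^\circ,\epsilon)\le C\,n^{\kappa}\,\epsilon^{-\gamma p}.$$
*For $\kappa=2$ this is optimal in both $n$ and $\epsilon$.*

### 3.2 Query complexity of the function evaluation oracle

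**Theorem 4.** *For every $n\ge1$,*
$$c\,n^2\epsilon^{-\gamma}\le T_E(\mathcal F_\beta^\circ,\epsilon)\le T_E(\mathcal F_\beta,\epsilon)\le C\,n\,(n/\epsilon)^\gamma\log(2n).$$

This benchmark is essentially known. We include a proof because our queries are confined to $\mathcal B$ and our guarantees are in probability. The exponent $\gamma$ goes back to Fabian [2] and to Polyak and Tsybakov [3]. When queries around the minimizer are unrestricted, the sharp order for expected error is $n^2\epsilon^{-\gamma}$. This is due to Shamir [4] for quadratics, and to Akhavan et al. [11] (upper bound) and Zhang et al. [12] (lower bound) for finite $\beta$. Theorem 3 attains that order with the weaker oracle (1).

The lower bounds of [1] also use quadratics. They do not conflict with these upper bounds because, as noted in [4], their domain shrinks with $T$.

## 4 Lower Bounds

We use the chain rule for Kullback–Leibler divergence and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ [13]. The following lemma says that two objectives are hard to distinguish if they are close after a monotone change of scale.

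**Lemma 1.** *Suppose $f_0,f_1\in\mathcal F$ have no common $\epsilon$-minimizer. Let $\varphi$ satisfy $\varphi(s)-\varphi(t)\ge s-t$ for $s\ge t$ in the range of $f_1$. If $|f_0-\varphi\circ f_1|\le\Delta$ on $\mathcal B$ and $b:=\mu(2\Delta)^p\le1/4$, then $T_C(\mathcal F,\epsilon)\ge1/(32b^2)$.*

*Proof.* On pairs that $f_0$ and $f_1$ order strictly and in the same way, let both oracles be correct with probability $1/2+\delta_0$.

On any other pair, the increments of $f_0$ and $\varphi\circ f_1$ have nonpositive product and differ by at most $2\Delta$. Both increments, and hence also that of $f_1$, are at most $2\Delta$ in absolute value. On these pairs let each oracle be correct with probability $1/2+b$, treating ties as positive.

Both oracles satisfy (1). Each query contributes at most $4b^2/(1/2-b)\le16b^2$ to the divergence between the transcripts. A successful algorithm makes their total variation distance at least $1/2$, so $16b^2T\ge1/2$. ∎

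In this section $h=3\sqrt{\epsilon/\tau}$. By strong convexity, every $\epsilon$-minimizer is within $\sqrt2h/3<h/2$ of $x^*$.

### 4.1 Proof of Theorem 1(a)

Translate the interval so that its left endpoint is $0$. Define
$$f_0(x)=\tfrac\tau2x^2,\qquad f_1(x)=\tfrac\tau2(x-h)^2,\qquad \varphi\big(\tfrac\tau2s^2\big)=\tfrac\tau2\big(s+\min\{s,h\}\big)^2\quad(s\ge0).$$
The slope of $\varphi$ lies in $[1,4]$. For $x\ge2h$ we have $\varphi(f_1(x))=f_0(x)$. For $0\le x\le2h$ both quantities lie in $[0,2\tau h^2]$. Lemma 1 applies with $\Delta=2\tau h^2=18\epsilon$. ∎

The same example shows why the constant in Theorem 2 must depend on the shape of $\mathcal B$. On the planar sector $\{\|x\|\le1,\ |\arg x|\le\theta\}$, the function $\frac\tau2\|x-he_1\|^2$ is within $\tau h\theta^2/2$ of $\frac\tau2(\|x\|-h)^2$. Lemma 1 with $f_0=\frac\tau2\|x\|^2$ then gives $T_C\ge c(\epsilon+\theta^2\sqrt\epsilon)^{-2p}$, with $c$ independent of $\theta$. A narrow sector is as hard as an interval until $\epsilon$ falls below $\theta^4$.

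### 4.2 Proof of Theorem 1(b)

We use the radially localized family of [12]. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. With $\bar\tau=(\tau+L)/2$, define
$$f_\omega(x)=\tfrac{\bar\tau}2\|x\|^2-\bar\tau h\langle\omega,x\rangle\,\chi(\|x\|^2/r^2),\qquad \omega\in\{\pm n^{-1/2}\}^n,\qquad r=C_0h^{\gamma-1}.$$
For $\beta=\infty$ take $C_0=2R$, which makes $f_\omega$ quadratic on $\mathcal B$.

For finite $\beta$ and $j\le k+1$, the $j$th derivative of the second term has norm at most $Chr^{1-j}=CC_0^{1-\beta}r^{\beta-j}$. Use $j=k$ for points more than $r$ apart and $j=k+1$ for closer points. This bounds the Hölder constant by $CC_0^{1-\beta}$, which is at most $H$ for large $C_0$.

In both cases, for small $\epsilon$, we have $f_\omega\in\mathcal F_\beta^\circ$ with minimizer $h\omega$. Since $|f_\omega-f_{-\omega}|\le2\bar\tau hr\le C\epsilon^{\gamma/2}$, Lemma 1 with $\varphi(t)=t$ gives the first claim. The claim for $\kappa=2$ follows from the Gaussian lower bound below, because two Gaussian evaluations simulate one comparison. ∎

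### 4.3 Proof of the lower bound in Theorem 4

This is the hypercube argument of [4, 12]. Take Gaussian noise and a uniformly random $\omega$, and let $\omega^{(i)}$ be $\omega$ with its $i$th sign reversed. For every $x$,
$$\sum_i\big(f_\omega(x)-f_{\omega^{(i)}}(x)\big)^2\le4\bar\tau^2h^2r^2/n.$$
The divergence between the transcripts under $\omega$ and $\omega^{(i)}$, averaged over $\omega$ and $i$, is thus at most $CT\epsilon^\gamma/n^2$.

If this is at most $1/50$, the average total variation distance is at most $1/10$. The output $\hat x$ then has $\hat x_i\omega_i\le0$ for an expected fraction at least $0.45$ of the coordinates. For an $\epsilon$-minimizer the fraction is at most $2/9$. A successful algorithm therefore has expected fraction at most $\frac14+\frac34\cdot\frac29<0.45$, a contradiction. ∎

## 5 Upper bounds

For $n\ge2$ the algorithm is projected gradient descent with simulated gradients. Comparisons cannot distinguish $f$ from $2f$, so an unknown factor in the gradient is unavoidable. The next theorem shows that this factor can be kept bounded, even at a corner of $\mathcal B$.

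**Theorem 5.** *Let $n\ge2$. There is a constant $\Lambda\ge1$ with the following property. For any $x\in\mathcal B$ and $0<\zeta\le1$, at most $Cn(\sqrt n/\zeta)^{2\gamma p}\log(n/\delta)$ comparisons produce a vector $\widehat\nabla$ such that, with probability at least $1-\delta$,*
$$\|\nabla f(x)-\lambda\widehat\nabla\|\le\zeta\qquad\text{for some }\lambda\in[1/\Lambda,\Lambda].$$

We first deduce Theorem 2 and then construct the estimate. Any procedure that would exceed its budget, leave $\mathcal B$ or perform an undefined step is stopped with an arbitrary output. This happens only on the failure events accounted for below.

### 5.1 Projected descent

Put $\vartheta=\tau/(4L\Lambda^2)$ and $R_j=R(1-\vartheta)^j$. Start at $x_0=0$. At step $j$, apply Theorem 5 at $x_j$ with $\zeta_j=R_j\min\{\vartheta L/2,1/R\}$, and set
$$x_{j+1}=\Pi_{\mathcal B}\big(x_j-\widehat\nabla/(L\Lambda)\big).$$
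On success, this is a projected step along $\nabla f(x_j)+e$, where $\|e\|\le\zeta_j$, with step size $\alpha=1/(L\Lambda\lambda)\in[1/(L\Lambda^2),1/L]$.

Write $D_j=\|x_j-x^*\|$. The projection property and the Hessian bounds give, respectively,
$$2\alpha\langle\nabla f(x_j)+e,\,x_{j+1}-x^*\rangle\le D_j^2-D_{j+1}^2-\|x_{j+1}-x_j\|^2,$$
$$f(x_{j+1})-f(x^*)\le\langle\nabla f(x_j),\,x_{j+1}-x^*\rangle+\tfrac L2\|x_{j+1}-x_j\|^2-\tfrac\tau2D_j^2.$$
Combining them,
$$2\alpha\big(f(x_{j+1})-f(x^*)\big)+D_{j+1}^2\le(1-\alpha\tau)D_j^2+2\alpha\zeta_jD_{j+1}.\tag{2}$$
Hence $D_{j+1}\le(1-2\vartheta)D_j+\vartheta R_j$, so $D_j\le R_j$ by induction. Then (2) gives $f(x_{j+1})-f(x^*)\le CR_j^2$.

Stop after the first step $J$ with $CR_J^2\le\epsilon$, and allow step $j$ failure probability $\delta2^{j-J-1}$. The total cost is at most
$$\sum_{j\le J}Cn(n/R_j^2)^{\gamma p}\big(\log(n/\delta)+J-j+1\big)\le Cn(n/\epsilon)^{\gamma p}\log(n/\delta).$$
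This proves Theorem 2 for $n\ge2$, given Theorem 5.

### 5.2 Line search

A *comparison at resolution $\Delta$* is the majority of $C(1+\Delta^{-2p})\log(1/\delta)$ repetitions of one query. It *fails* if the two values differ by at least $\Delta$ and the majority is wrong. By Hoeffding's inequality this has probability at most $\delta$. As in [1], we build the line search from repeated queries.

**Lemma 2.** *Let $x(t),y(t)$ be known paths in $\mathcal B$, indexed by a compact interval $I$. Suppose $\phi(t)=f(y(t))-f(x(t))$ is continuous and $\phi(t')-\phi(t)\ge m(t'-t)$ for $t'\ge t$, with $m>0$ known. Let $t^*$ minimize $|\phi|$. For $h\le|I|/2$, at most*
$$C\big((mh)^{-2p}+\log^2(|I|/h)\big)\log(1/\delta)$$
*queries give $\hat t\in I$ with $\mathbb P(|\hat t-t^*|>h)\le\delta$ and $\mathbb E(\hat t-t^*)^2\le9h^2$.*

*Proof.* While the current interval has length $\ell>h$, test the sign of $\phi$ at its midpoint at resolution $m\ell/4$. Discard the right quarter if the answer is positive and the left quarter otherwise. Return any point of the final interval.

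If $t^*$ is in the right quarter, then $\phi(t^*)\le0$, so $\phi\le-m\ell/4$ at the midpoint. The left quarter is symmetric. Thus only a failure can discard $t^*$.

Number the steps $j=1,2,\dots$ backwards from the last, and allow step $j$ failure probability $\delta2^{-j}$. Its interval has length between $h(4/3)^{j-1}$ and $h(4/3)^j$, and summing the costs gives the stated bound. If the earliest failure occurs at step $j$, the error is at most $h(4/3)^j$. The mean squared error is therefore at most $h^2+h^2\sum_{j\ge1}(8/9)^j=9h^2$. ∎

*Proof of Theorem 2 for $n=1$.* Let $h=\sqrt{\epsilon/(8L)}$. Apply Lemma 2 to $\phi(t)=f(t+h)-f(t-h)$ on the interval where it is defined, with $m=2\tau h$. Convexity gives $|t^*-x^*|\le h$, so on success $|\hat t-x^*|\le2h$.

Output an endpoint of $\mathcal B$ if one is within $2h$ of $\hat t$, and output $\hat t$ otherwise. If $x^*$ is an endpoint, the output is exact. If not, then $f'(x^*)=0$ and the error is at most $\frac L2(4h)^2=\epsilon$. ∎

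### 5.3 Gradients from level curves

We first prove Theorem 5 on a two-dimensional slice.

**Lemma 3.** *Suppose $x+[0,1]v+[0,1]v'\subset\mathcal B$, and $\frac\rho5\|z\|\le\|z_1v+z_2v'\|\le2R\|z\|$ for all $z\in\mathbb R^2$. For $0<\zeta\le1$, at most $C\zeta^{-2\gamma p}\log(1/\delta)$ comparisons give $y\in\mathbb R^2$ such that, with probability at least $1-\delta$,*
$$\big\|\big(\langle\nabla f(x),v\rangle,\langle\nabla f(x),v'\rangle\big)-\lambda y\big\|\le\zeta\qquad\text{for some }\lambda\in[1/\Lambda,\Lambda].$$

*Proof.* It suffices to obtain error $C\zeta$ for all sufficiently small $\zeta$. Put $r=\zeta^{\gamma-1}$ and $\eta=\zeta^{2-\gamma}$, so that $r\eta=\zeta$ and $r^2\eta=\zeta^\gamma$. On the square $S=[0,1]^2$, with corner $o=(0,0)$, define
$$F(z)=r^{-2}\big(f(x+rz_1v+rz_2v')-f(x)\big).$$
Then $\|\nabla F\|\le C/r$ and $aI\preceq\nabla^2F\preceq bI$, where $a=\tau\rho^2/25$ and $b=4LR^2$.

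Let $P$ be the Taylor polynomial of $F$ of degree $k$ at $o$. For finite $\beta$ we have $\eta=r^{\beta-2}$, and for $\beta=\infty$ we have $P=F$. In both cases
$$|F-P|+\|\nabla F-\nabla P\|\le C\eta\quad\text{on }S.\tag{3}$$
Coefficients of $P$ of degree three or more occur only for finite $\beta$. They are $O(r)$, and so tend to zero with $\zeta$.

We describe the procedure on the event that no comparison fails. Resolutions are given in units of $F$.

*Step 1: find a unit of value.* Let $z^c$ be the center of $S$, and put $\varrho=\frac18\sqrt{a/b}$ and $\xi=a\varrho^2/8\le a/512$. For $u_\theta=\varrho(\cos\theta,\sin\theta)$ consider
$$\psi(\theta)=F(z^c+u_\theta)-F(z^c-u_\theta).$$
Test the sign of $\psi(0)$ at resolution $\xi$. The opposite answer is valid for $\psi(\pi)=-\psi(0)$. Bisect $[0,\pi]$ at the same resolution, always keeping endpoints with opposite answers. Since $\psi$ is $C/r$-Lipschitz, $C\log(2/r)$ steps give an angle with $|\psi(\theta)|\le2\xi$.

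The second difference $F(z^c+u_\theta)+F(z^c-u_\theta)-2F(z^c)$ lies in $[a\varrho^2,b\varrho^2]=[8\xi,a/64]$. So the point $z^u=z^c+u_\theta$ satisfies
$$3\xi\le F(z^u)-F(z^c)\le a/128+\xi.\tag{4}$$
We now have two points whose difference in value is known up to a constant factor. This step has no analogue on a line.

*Step 2: measure the slope in that unit.* For $g=4,8,16,\dots$, compare the four points $z^c+e/g$, $e\in\{\pm e_1,\pm e_2\}$, with $z^u$ at resolution $\xi$. Call $g$ *high* if one of the four is declared larger than $z^u$.

By strong convexity, some $F(z^c+e/4)$ exceeds $F(z^c)$ by at least $a/32$. By (4), $g=4$ is therefore high. For any high $g$, the point declared larger satisfies $F(z^c+e/g)-F(z^c)\ge2\xi$, which forces $g\le C/r$.

Take the first $g$ that is high while $2g$ is not. Let $z^*=z^c+e/g$ be a point declared larger. Convexity gives $\langle\nabla F(z^*),e\rangle\ge2\xi g$. Since $2g$ is not high, convexity and (4) bound all four directional derivatives at $z^c$ by $Cg$. Hence $\|\nabla F\|\le C_1g$ on $S$, for a constant $C_1$.

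*Step 3: trace level curves.* Use orthonormal coordinates $(s,t)$ centered at $z^*$, with the $t$-axis along $e$. Let $w=\min\{1/4,\xi/b\}$. By the Hessian bound and (3), for small $\zeta$ we have
$$\partial_tF,\ \partial_tP\ge\xi g,\qquad\|\nabla F\|,\ \|\nabla P\|\le2C_1g\qquad\text{on the box }|s|,|t|\le w.\tag{5}$$
Level curves of $F$ and $P$ in this box are graphs over $s$, with slope at most $2C_1/\xi$ in absolute value.

Take $2k-1$ equally spaced numbers $t_j$ from $-w/2$ to $w/2$, and put $s_i=i\bar s/N$ for $0\le i\le N$. The integer $N$ and the small constant $\bar s$ are fixed in Lemma 4 below. In particular, $\bar s\le w$ is so small that, over $0\le s\le\bar s$, the level curves of $F$ and $P$ through $z_{0j}=(0,t_j)$ move vertically by less than a quarter of the spacing of the $t_j$.

For $i\ge1$, apply Lemma 2 to $t\mapsto r^2(F(s_i,t)-F(z_{0j}))$ on $[-w,w]$, with $m=r^2\xi g$ and $h=\eta/g$. This gives a point $z_{ij}$ on the line $s=s_i$. By (3) and (5), there is a constant $C_2$ such that $Q=P$ satisfies
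$$|Q(z_{ij})-Q(z_{0j})|\le C_2\eta\qquad\text{for all }i,j.\tag{6}$$

*Step 4: fit a polynomial.* Call a polynomial $Q$ of degree at most $k$ *admissible* if
$$Q(o)=0,\qquad\|\nabla Q(o)\|\le C_1g,\qquad aI\preceq\nabla^2Q(o)\preceq bI,$$
and its Taylor coefficients at $o$ of degree three or more are at most $c_0$ in absolute value. The constant $c_0$ is chosen so that these conditions imply $\nabla^2Q\succeq\frac a2I$ on the unit disc about $o$.

For small $\zeta$, $P$ is admissible. Find any admissible $Q$ satisfying (6), which is a convex feasibility problem of constant size. Output $y=r\nabla Q(o)$, expressed in the original coordinates of $S$. The following rigidity property is proved in Appendix A.

**Lemma 4.** *There are an integer $N$, depending only on $k$, and a constant $\bar s>0$ such that the following holds for small $\eta$. Every admissible $Q$ satisfying (6) has*
$$\|\nabla P(o)-\lambda\nabla Q(o)\|\le C\eta\qquad\text{for some }\lambda\in[a/(2b),\,2b/a].$$

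The vector to be estimated is $r\nabla P(o)$. The error is thus at most $Cr\eta=C\zeta$, with $\Lambda=2b/a$.

It remains to count queries. Steps 1 and 2 make $C\log(2/r)$ comparisons at resolution $\xi r^2$ in units of $f$. With a union bound they cost $Cr^{-4p}\log^2(2/r)\log(1/\delta)$. This is within the budget because $4(\gamma-1)<2\gamma$. Step 3 makes a constant number of line searches with $mh=\xi\zeta^\gamma$, and so costs $C\zeta^{-2\gamma p}\log(1/\delta)$. ∎

### 5.4 Proof of Theorem 5

Choose an orthonormal basis in which $x=-\|x\|e_1$, and put $v_i=(\rho e_i-x)/2$. Every pair $v_i,v_j$ with $i\ne j$ satisfies the hypotheses of Lemma 3. Its parallelogram lies in the convex hull of $x$, $\rho e_i$ and $\rho e_j$, and the norm bounds follow by reading off coordinates $i$ and $j$.

Let $d_i=\langle\nabla f(x),v_i\rangle$. Then
$$\partial_1f(x)=\frac{2d_1}{\rho+\|x\|},\qquad\partial_if(x)=\frac{2d_i-\|x\|\,\partial_1f(x)}{\rho}.\tag{7}$$
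This linear map has norm at most $4/\rho$ on $\ell_\infty$.

Different calls to Lemma 3 have different multipliers, which we must align. Each call will use accuracy $\zeta'=c\zeta/\sqrt n$ and failure probability $\delta/(2n)$.

First call it on the pairs $(v_1,v_j)$, $j\ge2$. Let $Y$ be the returned entry of largest absolute value. Say it estimates $d_i$ with multiplier $\lambda$. Then
$$|d_i-\lambda Y|\le\zeta',\qquad\max_j|d_j|\le\Lambda|Y|+\zeta'.$$
If $|Y|\le3\Lambda\zeta'$, set $\hat d=0$.

Otherwise $|d_i|\ge2\zeta'$ and $\max_j|d_j|\le C|d_i|$. Call Lemma 3 on each pair $(v_i,v_j)$ with $j\ne i$. Its output $(y,y')$ satisfies $|y'/y-d_j/d_i|\le C\zeta'/|d_i|$. Set $\hat d_j=Yy'/y$ and $\hat d_i=Y$.

In both cases $\|d-\lambda\hat d\|_\infty\le C\zeta'$. Applying (7) to $\hat d$ gives $\widehat\nabla$ with error at most $C\sqrt n\,\zeta'\le\zeta$. At most $2n$ calls were made. ∎

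*Proof of the upper bound in Theorem 4.* Let $r=(\zeta')^{\gamma-1}$. Estimate $f(x+tv_i)$ at $t=0,r/k,\dots,r$ to accuracy $(\zeta')^\gamma$. A median of means does this with $C(\zeta')^{-2\gamma}\log(n/\delta)$ evaluations per point. The derivative at $0$ of the interpolating polynomial is within $C\zeta'$ of $d_i$. By (7), the conclusion of Theorem 5 holds for evaluations with $p=\Lambda=1$, for all $n\ge1$. Section 5.1 completes the proof. ∎

### 5.5 Minimizers away from the boundary

When there is room on both sides of the minimizer, a simpler method is available. Along a line, find the midpoint of the chord of half-length $t$ whose two ends have equal values. As $t\to0$ this midpoint tends to the minimizer on the line. Short chords are expensive to locate, so we locate $k$ long ones and extrapolate to $t=0$. The extrapolation error is an odd function of the direction, and a random direction reduces it by a factor $\sqrt n$. Appendix B turns this into a proof of Theorem 3.

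## 6 Conclusion

For smooth strongly convex objectives on a fixed convex body, we determined the order of the query complexity of oracle (1) for every $\kappa>1$ and $\beta>2$. At $\kappa=2$, comparisons match evaluations except on an interval whose minimizer may be near an endpoint.

Several questions remain. Our bounds match in the dimension only for $\kappa=2$: up to constants for minimizers away from the boundary, and up to a logarithm for arbitrary quadratics. Unlike the method of [1], our algorithms need to know $\kappa$. Finally, the number $N$ of points per level curve comes from Hilbert's basis theorem, and a small explicit value would be needed to make the method practical.

## References

[1] K. G. Jamieson, R. D. Nowak and B. Recht. Query complexity of derivative-free optimization. *NIPS*, 2012.

[2] V. Fabian. Stochastic approximation of minima with improved asymptotic speed. *Ann. Math. Statist.*, 38:191–200, 1967.

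[3] B. T. Polyak and A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.*, 26:126–133, 1990.

[4] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

[5] A. Saha, T. Koren and Y. Mansour. Dueling convex optimization with general preferences. arXiv:2210.02562.

[6] M.-L. Cauwet and O. Teytaud. Noisy optimization: fast convergence rates with comparison-based algorithms. arXiv:1604.08459.

[7] Q. Chen, K. Scheinberg and Z. Xiong. First-order information from noisy comparison oracles. arXiv:2611.29941.

[8] M. O. Karabag, C. Neary and U. Topcu. Smooth convex optimization using sub-zeroth-order oracles. arXiv:2103.00667.

[9] K. Scheinberg and Z. Xiong. Function-free optimization via comparison oracles. arXiv:2604.26867.

[10] H. Wang, C. Zhang, X. Tao, Y. Zhang and T. Li. Finding stationary points by comparisons. arXiv:2606.27082.

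[11] A. Akhavan, E. Chzhen, M. Pontil and A. B. Tsybakov. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. *JMLR*, 25(370), 2024.

[12] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276.

[13] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[14] D. Novikov and S. Yakovenko. Trajectories of polynomial vector fields and ascending chains of polynomial ideals. *Ann. Inst. Fourier*, 49:563–609, 1999.

[15] S. U. Stich, C. L. Müller and B. Gärtner. Optimization of convex functions with Random Pursuit. *SIAM J. Optim.*, 23:1284–1309, 2013.

## A Rigidity of level curves

We prove Lemma 4. Let $\mathbf J$ be rotation by a right angle, and put
$$W=\langle\mathbf J\nabla P,\nabla Q\rangle.$$
This polynomial has degree at most $2k-2$ and vanishes where the two gradients are parallel. We show that it is small on the traced curves, then that it is small everywhere, and finally that this determines the gradient at $o$.

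### A.1 Along one curve

We need a bound that is linear in $\eta$ and uniform in $P$, including when $P$ is close to a polynomial of lower degree. We obtain it from an ascending chain of ideals, a device used by Novikov and Yakovenko [14] to count zeros along trajectories.

Let $\bar P,\bar Q$ be polynomials of degree at most $k$ in $(s,t)$ with indeterminate coefficients. Consider the derivation $X=\bar P_t\partial_s-\bar P_s\partial_t$. In the ring of real polynomials in $s$, $t$ and these coefficients, the ideals $(X\bar Q,\dots,X^l\bar Q)$ increase with $l$. By Hilbert's basis theorem they stabilize. Hence there are $N\ge2k$ and ring elements $A_1,\dots,A_N$, depending only on $k$, with
$$X^{N+1}\bar Q=\sum_{l=1}^NA_l\,X^l\bar Q.\tag{8}$$
Substitute $\bar P=P/g$ and $\bar Q=Q/g$. By admissibility their coefficients are bounded by a constant. Thus $|A_l|\le A$ on the box of (5), for a constant $A$ independent of $\bar s$.

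Fix $j$, and let $\Gamma(\theta)$ be the trajectory of $X$ starting at $z_{0j}$. It follows a level curve of $P$. By (5), its $s$-coordinate increases at a speed in $[\xi,2C_1]$. It therefore meets the lines $s=s_i$ at times
$$0=\theta_0<\dots<\theta_N\le\bar s/\xi,$$
with gaps at least $\bar s/(2C_1N)$.

Since $P$ satisfies (6) and $\partial_tP\ge\xi g$, we have $\|\Gamma(\theta_i)-z_{ij}\|\le C\eta/g$. Since $Q$ also satisfies (6) and $\nabla\bar Q$ is bounded, the function
$$\psi(\theta)=\bar Q(\Gamma(\theta))-\bar Q(z_{0j})$$
has $|\psi(\theta_i)|\le C\eta/g$ for all $i$.

Let $M=\sum_{l=1}^N\|\psi^{(l)}\|$, with supremum norms on $[0,\theta_N]$. By (8), $\|\psi^{(N+1)}\|\le AM$. Let $\Psi$ be the polynomial of degree at most $N$ interpolating $\psi$ at the $\theta_i$. Lagrange's formula gives $\sum_{l=1}^N\|\Psi^{(l)}\|\le C(\bar s)\eta/g$.

By Rolle's theorem, $(\psi-\Psi)^{(l)}$ has a zero for each $l\le N$. If $\theta_N\le1$, integrating from these zeros gives $\|(\psi-\Psi)^{(l)}\|\le\theta_NAM$. Consequently
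$$M\le C(\bar s)\eta/g+N\theta_NAM.$$
Fix $\bar s$ small enough that $\theta_N\le1$ and $N\theta_NA\le1/2$. Then $M\le C\eta/g$. Since $\psi'=\pm W(\Gamma)/g^2$, we conclude that $|W|\le Cg\eta$ at every point $\Gamma(\theta_i)$.

### A.2 Away from the curves

On each line $s=s_i$ we now have $2k-1$ points, separated by a constant, at which $|W|\le Cg\eta$. Interpolation in $t$ bounds every coefficient of $W(s_i,\cdot)$ by $Cg\eta$. There are more than $2k-1$ such lines, so interpolation in $s$ gives the same bound for every coefficient of $W$. Therefore
$$|W|+\|\nabla W\|\le Cg\eta\qquad\text{on the unit disc about }o.\tag{9}$$

### A.3 At the corner

Let $\mathbf p,\mathbf q$ be the gradients of $P,Q$ at $o$, and let $\mathbf A,\mathbf B$ be their Hessians there. Differentiating $W$ gives
$$\nabla W(o)=\mathbf B\mathbf J\mathbf p-\mathbf A\mathbf J\mathbf q.\tag{10}$$
By (9), $a\|\mathbf p\|\le b\|\mathbf q\|+Cg\eta$. By (5) and admissibility, $\xi g\le\|\nabla P(z^*)\|\le\|\mathbf p\|+C$. For small $\eta$ these imply
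$$g\le C(1+\|\mathbf q\|).\tag{11}$$
If $\mathbf q=0$, then $\|\mathbf p\|\le C\eta$ and the lemma holds. Otherwise write
$$\mathbf q=\|\mathbf q\|\nu,\qquad\nu'=\mathbf J\nu,\qquad\mathbf p=\alpha\nu+\alpha'\nu'.$$
Then $|W(o)|=|\alpha'|\,\|\mathbf q\|$.

We claim that $|\alpha'|\le C\eta$. If $\|\mathbf q\|\ge a/4$, this follows from (9) and (11). If $\|\mathbf q\|<a/4$, then $g\le C$. In that case strong convexity on the unit disc gives a critical point of $Q$ within $2\|\mathbf q\|/a$ of $o$. Since $W$ vanishes there, (9) yields $|W(o)|\le C\eta\|\mathbf q\|$. This proves the claim.

Now take the inner product of (10) with $\nu'$:
$$\big|\alpha\langle\mathbf B\nu',\nu'\rangle-\alpha'\langle\mathbf B\nu,\nu'\rangle-\|\mathbf q\|\langle\mathbf A\nu',\nu'\rangle\big|\le Cg\eta.$$
With $\lambda_0=\langle\mathbf A\nu',\nu'\rangle/\langle\mathbf B\nu',\nu'\rangle\in[a/b,b/a]$, the claim and (11) give
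$$\big|\alpha-\lambda_0\|\mathbf q\|\big|\le C\eta(1+\|\mathbf q\|).$$
If $\|\mathbf q\|\le1$, take $\lambda=\lambda_0$. Otherwise take $\lambda=\alpha/\|\mathbf q\|$, which is within $C\eta$ of $\lambda_0$. In both cases $\|\mathbf p-\lambda\mathbf q\|\le C\eta$, and $\lambda\in[a/(2b),2b/a]$ for small $\eta$. ∎

## B Upper bounds away from the boundary

It suffices to obtain error $C\epsilon$. Let $f\in\mathcal F_\beta^\circ$, so that $\nabla f(x^*)=0$. Put $r=c_1\epsilon^{(\gamma-1)/2}$ for a small constant $c_1\le1$.

### B.1 Extrapolated line search

Fix $x$ with $\|x-x^*\|\le r$. For a unit vector $u$ and $0\le t\le kr$, define
$$\Phi^f_u(m,t)=\frac12\int_{-1}^1\big\langle\nabla f\big(x+(m+ts)u\big),u\big\rangle\,ds.$$
For $t>0$ this equals $\big(f(x+(m+t)u)-f(x+(m-t)u)\big)/(2t)$. We restrict $m$ to $I=[-C_3r,C_3r]$, where $C_3=5L(k+1)/\tau$. For small $c_1$, all points involved lie in $\mathcal B$.

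Since $\partial_m\Phi^f_u\ge\tau$ and $|\Phi^f_u(0,t)|\le L(k+1)r$, there is a unique root $m_u(t)\in I$. The root $m_u(0)$ is the exact line-search step. Put
$$e(u)=\sum_{i=0}^k(-1)^i\binom ki m_u(ir).$$

**Lemma 5.** *If $u$ is uniform on the unit sphere, then $\mathbb E\,e(u)^2\le C\epsilon/n$.*

*Proof.* For quadratics, $m_u(t)$ does not depend on $t$, so $e=0$. Let $\beta$ be finite. Write $f=P+Z$, where $P$ now denotes the Taylor polynomial of $f$ of degree $k$ at $x$. At all points involved,
$$\|\nabla Z\|\le Cr^{\beta-1},\qquad\|\nabla^2Z\|\le Cr^{\beta-2},\qquad\|\nabla P\|\le Cr,\qquad\nabla^2P\succeq\tfrac\tau2I.$$
So $\Phi_u^P(\cdot,t)$ has a unique root $\tilde m_u(t)$ in the interior of $I$. Let $\tilde e(u)$ be its $k$th difference, defined as for $e(u)$. Put
$$\psi_t(u)=\Phi^Z_u(\tilde m_u(t),t)=\Phi^f_u(\tilde m_u(t),t).$$
Then $|m_u(t)-\tilde m_u(t)|\le|\psi_t(u)|/\tau$, and hence
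$$|e(u)|\le|\tilde e(u)|+C\sum_{i=0}^k|\psi_{ir}(u)|.\tag{12}$$

Let $u$ move at unit speed along a great circle, with parameter $\theta$. The partial derivatives of $\Phi^P$ in $(m,t,\theta)$ up to order $k+1$ are bounded independently of $n$. Moreover $\partial_m\Phi^P\ge\tau/2$ and $|\partial_\theta\Phi^P|\le Cr$. Implicit differentiation gives
$$|\partial_\theta\tilde m|\le Cr,\qquad|\partial_t^k\tilde m|+|\partial_\theta\partial_t^k\tilde m|\le C.$$
It follows that $|\tilde e|+|\partial_\theta\tilde e|\le Cr^k\le Cr^{\beta-1}$. The points $x+(\tilde m+ts)u$ move at speed at most $Cr$, so the bounds on $Z$ also give $|\psi_t|+|\partial_\theta\psi_t|\le Cr^{\beta-1}$.

Since $r^{2(\beta-1)}\le\epsilon$, this settles $n=1$. For $n\ge2$, the identity $\Phi_{-u}(-m,t)=-\Phi_u(m,t)$ shows that $\tilde e$ and $\psi_t$ are odd, so they have mean zero. The Poincaré inequality on the sphere states that a $K$-Lipschitz function has variance at most $K^2/(n-1)$. (It is used for evaluation-based estimators in [11].) Applying it to each term of (12) proves the lemma. ∎

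Estimate $m_u(r),\dots,m_u(kr)$ by Lemma 2, with slope $2\tau r$, accuracy $h$ and $\delta=1/2$. Call the estimates $\hat m_i$, and set $\hat m=\sum_{i=1}^k(-1)^{i+1}\binom ki\hat m_i$. Lemmas 2 and 5 give
$$\mathbb E\big(\hat m-m_u(0)\big)^2\le C(h^2+\epsilon/n).\tag{13}$$

### B.2 Proof of Theorem 3

We use descent along random directions, as in [1, 15]. For a small constant $c_2$, put
$$\epsilon_j=c_2r^2\Big(1-\frac{\tau}{2Ln}\Big)^j,$$
and let $J$ be the first index with $\epsilon_J<\epsilon$. Use Theorem 2 to find an $\epsilon_0$-minimizer $x_0$ with probability at least $11/12$, and condition on this event. For $j<J$, draw a uniform direction $u$ and set $x_{j+1}=x_j+\hat mu$, using $h^2=\epsilon_j/n$.

Write $V_j=f(x_j)-f(x^*)$, and let $j_*$ be the first index with $V_j>\tau r^2/2$. For $j<j_*$ we have $\|x_j-x^*\|\le r$, so (13) applies.

An exact line search decreases $f$ by at least $\langle\nabla f(x_j),u\rangle^2/(2L)$, whose mean is at least $\tau V_j/(Ln)$. The inexact step loses at most $\frac L2(\hat m-m_u(0))^2$. Hence, for $j<\min\{j_*,J\}$,
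$$\mathbb E[V_{j+1}\mid x_0,\dots,x_j]\le\Big(1-\frac{\tau}{Ln}\Big)V_j+\frac{C\epsilon_j}{n}.\tag{14}$$

Summing (14) gives $\mathbb EV_{\min\{j_*,J\}}\le C\epsilon_0$. For small $c_2$, Markov's inequality then yields $\mathbb P(j_*\le J)\le1/12$. Induction in (14) also gives $\mathbb E[V_j\mathbf 1\{j_*\ge j\}]\le C'\epsilon_j$ for a constant $C'$. A second use of Markov's inequality shows that $V_J\le12C'\epsilon$ with overall probability at least $3/4$.

Since $r^2\epsilon=c_1^2\epsilon^\gamma$, the line searches cost at most
$$C\sum_{j<J}\Big(\Big(\frac{n}{r^2\epsilon_j}\Big)^p+\log^2\frac n\epsilon\Big)\le Cn^{1+p}\epsilon^{-\gamma p}+Cn\log^3\frac n\epsilon.$$
Finding $x_0$ costs at most $C(n)\epsilon^{-2(\gamma-1)p}$, and $2(\gamma-1)<\gamma$. Once $\epsilon$ is below a threshold depending on $n$, the total is at most $Cn^\kappa\epsilon^{-\gamma p}$. ∎
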